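# RIFLE Revisited: Convergence from the Normal Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

When entries of a dataset are missing, the second-order moments needed for ridge regression are known only approximately. The RIFLE method of Baharlouei, Ogudu, Suen and Razaviyayn fits a regressor against the worst moments in a confidence region. Their main convergence theorem states that $\mathcal O\big(D(\tau+1)^2/(\lambda\epsilon)\big)$ iterations give an $\epsilon$-optimal solution. Its proof combines Danskin's theorem, a smoothness lemma for min-max problems, and the convergence theorem for projected gradient methods. We give a short proof that invokes none of these results and never differentiates the objective. It completes one square, applies the Cauchy–Schwarz and projection inequalities, and sums over the iterations. The result concerns the last iterate of the same algorithm, keeps the semidefinite constraint, and improves $(\tau+1)^2$ to $\tau^2+1$.

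## 1 Introduction

Regression models are often trained on incomplete data. One can discard the incomplete rows, impute the absent values, or optimize against the uncertainty that they create. In the last approach, the uncertainty may be placed on individual entries, as in Aghasi et al. (2022), or on the moments of the distribution, as in RIFLE (Baharlouei et al., 2023).

For ridge regression, RIFLE alternates between a projected step on the moments and an exact solution of the normal equations. Theorem 1 of Baharlouei et al. (2023) bounds the number of iterations required. Its proof first shows that the optimal ridge loss, as a function of the moments, is differentiable with a Lipschitz gradient (Danskin, 1967; Barazandeh and Razaviyayn, 2020). It then applies a general theorem on projected gradient methods (Bubeck, 2015). The closest analyses of other dual gradient methods also obtain their dual rates through smoothness. Appendix A reviews them.

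In this paper, we remove the smoothness analysis. The key observation is that **the current regressor solves the current normal equations exactly, so its residual in the next ones is linear in the change of the moments.** Its excess loss is therefore at most quadratic in that change, and the projection step pays for such a quadratic term.

**Contributions:**

1. We prove the convergence theorem of RIFLE at full strength from first principles. One residual estimate replaces the differentiability of the optimal loss, the Lipschitz continuity of the minimizer, the Lipschitz continuity of the gradient, and the descent lemma. The remaining telescoping argument is the standard one of Beck and Teboulle (2009), and we write it out.
2. We obtain a slightly better constant and cover an indefinite initial moment matrix. The same one-step inequality also gives guarantees for the regressor and proves the min-max interchange on which the algorithm rests.

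## 2 Ridge Regression over Uncertain Moments

### 2.1 The Min-Max Formulation

Write $z=(C,b)$, where $C$ is a symmetric $d\times d$ matrix and $b\in\mathbb R^d$. We use the inner product $\langle z,z'\rangle=\operatorname{tr}(CC')+b^Tb'$, so that $\|z\|^2=\|C\|_F^2+\|b\|^2$. Given point estimates $z_0=(C_0,b_0)$, radii $\Delta,\delta$ and a scale $c$, the uncertainty set is

$$
\mathcal K=\{(C,b):\ |C-C_0|\le c\Delta,\ \ |b-b_0|\le c\delta,\ \ C\succeq0\},
$$

where the first two constraints are entrywise. This set is compact and convex. We assume that it is nonempty, as it must be for a solution to exist. For $\lambda>0$, the robust regression problem is

$$
\min_{\theta}\ \max_{z\in\mathcal K}\ f(\theta,z),\qquad f(\theta,z)=\theta^TC\theta-2b^T\theta+\lambda\|\theta\|^2 . \tag{1}
$$

RIFLE solves the problem with the order reversed:

$$
\max_{z\in\mathcal K}\ g(z),\qquad g(z)=\min_\theta f(\theta,z). \tag{2}
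$$

As in the original proof, an optimal solution $(\tilde\theta,\tilde C,\tilde b)$ consists of a minimizer $\tilde\theta$ in (1) and a maximizer $\tilde z=(\tilde C,\tilde b)$ in (2). A point $z\in\mathcal K$ is *$\epsilon$-optimal* if $g(\tilde z)-g(z)\le\epsilon$.

### 2.2 Two Forms of the Loss

The loss is affine in the moments:

$$
f(\theta,z)=\langle\phi(\theta),z\rangle+\lambda\|\theta\|^2,\qquad \phi(\theta)=(\theta\theta^T,\,-2\theta). \tag{3}
$$

It is also quadratic in the regressor. For $z\in\mathcal K$, put $A=C+\lambda I\succeq\lambda I$, and let $r=A\theta-b$ be the residual of the normal equations. Completing the square gives $f(\theta,z)=r^TA^{-1}r-b^TA^{-1}b$. Hence the minimizer is $\theta^*(z)=A^{-1}b$, the minimum is $g(z)=-b^TA^{-1}b$, and

$$
f(\theta,z)-g(z)=r^TA^{-1}r\le\frac{\|r\|^2}{\lambda}. \tag{4}
$$

## 3 Convergence of RIFLE for Ridge Regression

### 3.1 The Algorithm and Its Iteration Complexity

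Let $\Pi$ denote the Euclidean projection onto $\mathcal K$.

> **Algorithm 1** (Baharlouei et al., 2023). Start from $z_0=(C_0,b_0)$ and $\theta_0$. For $t=0,\dots,T-1$:
>
> 1. Set $z_{t+1}=(C_{t+1},b_{t+1})=\Pi\big(z_t+\alpha\,\phi(\theta_t)\big)$.
> 2. Set $\theta_{t+1}=(C_{t+1}+\lambda I)^{-1}b_{t+1}$.

Since $\mathcal K$ is a product set, step 1 consists of the two separate projections of $C_t+\alpha\theta_t\theta_t^T$ and $b_t-2\alpha\theta_t$ in the original pseudocode.

That pseudocode leaves $\alpha$ and $\theta_0$ unspecified. The original proof treats every iteration as a gradient step with $\|\theta_t\|\le\tau$, where $\tau$ is the bound in Theorem 1 below, and it uses the smoothness constant $L=2(\tau+1)^2/\lambda$. This corresponds to $\alpha=1/L$ and

$$
(C_0+\lambda I)\theta_0=b_0,\qquad\|\theta_0\|\le\tau. \tag{5}
$$

If $C_0\succeq0$, then $z_0\in\mathcal K$, and $\theta_0=\theta^*(z_0)$ satisfies (5) automatically. An entrywise estimate $C_0$ can be indefinite, so we also cover the start $\theta_0=0$, which needs no condition on $C_0$.

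**Theorem 1.** *Let $(\tilde\theta,\tilde C,\tilde b)$ be an optimal solution, and let $D=\|C_0-\tilde C\|_F^2+\|b_0-\tilde b\|^2$. Suppose that $\|\theta^*(z)\|\le\tau$ for all $z\in\mathcal K$, and that*

$$
0<\alpha\le\frac{\lambda}{2(\tau^2+1)}.
$$

*Then Algorithm 1, started as in (5), satisfies*

$$
g(\tilde z)-g(z_T)\le\frac{D}{2\alpha T}\qquad\text{for all }T\ge1. \tag{6}
$$

*In particular, with $\alpha=\lambda/(2(\tau+1)^2)$, the iterate $z_T$ is $\epsilon$-optimal once*

$$
T\ge\frac{D(\tau+1)^2}{\lambda\epsilon}.
$$

*With the largest permitted step, $T\ge D(\tau^2+1)/(\lambda\epsilon)$ suffices. If instead $\theta_0=0$, the same conclusions hold with $z_{T+1}$ in place of $z_T$.*

*Proof.* See Appendix B. ∎

### 3.2 Guarantees for the Regressor

Theorem 1 concerns the moments, whereas predictions are made with the regressor. The same argument controls the regressor too.

**Corollary 2.** *In the setting of Theorem 1 with the start (5), let $\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t$ and $R=\max_{z\in\mathcal K}\|z-z_0\|$. Then*

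$$
\textbf{(a)}\quad\max_{z\in\mathcal K}f(\bar\theta_T,z)-g(z_T)\le\frac{R^2}{2\alpha T},
\qquad\qquad
\textbf{(b)}\quad\|\theta_T-\tilde\theta\|^2\le\frac{D}{2\alpha\lambda T}.
$$

*Proof.* See Appendix B. ∎

Part (a) implies that (1) and (2) have the same value, a fact for which the original paper cites Sion (1958).

**Limitations and Future Directions:** The argument uses exact projections and exact solutions of the normal equations, as the original theorem does. It makes no claim about the implementation that drops the constraint $C\succeq0$. The statistical, accelerated, ADMM and classification results of Baharlouei et al. (2023) are separate statements, and we do not reprove them. An inexact linear solve would add one term to the residual, which suggests a way to analyze that case.

**Conclusion:** The iteration bound of RIFLE follows from the normal equations and the projection inequality. No smoothness theory for the optimal loss is needed.

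## Appendix A. A Review of Related Convergence Proofs

It is classical that a strongly convex inner problem has a smooth dual. Nesterov (2005) and Beck and Teboulle (2014) use this principle when the two variables are coupled bilinearly. In (1), the term $\theta^TC\theta$ is quadratic in $\theta$, so those statements do not apply directly. Baharlouei et al. (2023) instead compute block Lipschitz constants and apply Lemma 1 of Barazandeh and Razaviyayn (2020). That lemma rests on Danskin's theorem and a stability estimate for the inner optimizer.

Lu and Johansson (2015) and Yu and Neely (2015) study dual gradient methods with nonlinear coupling. Lemmas 7 and 8 of Yu and Neely give the analogue of (6), again through Danskin's theorem and a Lipschitz gradient. Their Lemma 4 is closer in spirit to our argument, since it avoids the descent lemma by completing a square. However, it compares each iterate with the primal optimum and yields bounds for primal averages, rather than for the last dual value.

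Several ingredients below are borrowed. Inequality (4) is the quadratic case of the gradient inequality of Polyak (1963). Using a one-step inequality once for monotonicity and once for telescoping follows Beck and Teboulle (2009, Lemma 2.3 and Theorem 3.1), whose lemma already needs a quadratic bound only between consecutive iterates. Chewi (2026, Theorem 8.5) gives a recent concise version for smooth objectives. Corollary 2(a) uses standard primal averaging, as in Tran-Dinh (2015), and Corollary 2(b) uses the passage from dual values to primal distances of Beck and Teboulle (2014).

Our contribution is to obtain the quadratic bound directly from two consecutive normal equations. We know of no earlier proof of the RIFLE theorem by this route. The table compares the two arguments with all cited results unfolded.

| Step | Proof through smoothness | This paper |
|---|---|---|
| $g$ is differentiable | Danskin's theorem | Not needed |
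| $\theta^*$ is Lipschitz | Comparison of optimality conditions | Not needed |
| $\nabla g$ is Lipschitz | Previous step and block constants | Not needed |
| Lower bound on $g(z_{t+1})$ | Integration of $\nabla g$ along a segment | (4) and Cauchy–Schwarz |
| Upper bound on $g(z)$ | Concavity and the gradient formula | $g\le f$, by definition |
| Projection and telescoping | Inside the cited theorem | Same argument, written out |

## Appendix B. Proofs of the Results

Besides (3) and (4), we use the projection inequality

$$
\langle w-\Pi(w),\,z-\Pi(w)\rangle\le0\qquad\text{for all }z\in\mathcal K. \tag{7}
$$

To verify it, put $p=\Pi(w)$. For $0<s\le1$, convexity of $\mathcal K$ gives $\|p+s(z-p)-w\|^2\ge\|p-w\|^2$. Expand, divide by $s$, and let $s\to0$.

**Lemma 3.** *Suppose that $(C_t+\lambda I)\theta_t=b_t$, $\|\theta_t\|\le\tau$ and $0<\alpha\le\lambda/(2(\tau^2+1))$. Then, for every $z\in\mathcal K$,*

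$$
2\alpha\big[f(\theta_t,z)-g(z_{t+1})\big]\le\|z-z_t\|^2-\|z-z_{t+1}\|^2. \tag{8}
$$

*Proof.* Since $\theta_t$ solves the normal equations at $z_t$, its residual at $z_{t+1}$ is

$$
r=(C_{t+1}-C_t)\theta_t-(b_{t+1}-b_t).
$$

By Cauchy–Schwarz,

$$
\|r\|\le\tau\|C_{t+1}-C_t\|_F+\|b_{t+1}-b_t\|\le\sqrt{\tau^2+1}\,\|z_{t+1}-z_t\|.
$$

Thus (4) and the bound on $\alpha$ give

$$
2\alpha\big[f(\theta_t,z_{t+1})-g(z_{t+1})\big]\le\|z_{t+1}-z_t\|^2 .
$$

Next, (3) and (7) with $w=z_t+\alpha\phi(\theta_t)$ give

$$
2\alpha\big[f(\theta_t,z)-f(\theta_t,z_{t+1})\big]=2\langle\alpha\phi(\theta_t),\,z-z_{t+1}\rangle\le2\langle z_{t+1}-z_t,\,z-z_{t+1}\rangle .
$$

Add the last two displays. Their right-hand sides sum to $\|z-z_t\|^2-\|z-z_{t+1}\|^2$. ∎

**Proof of Theorem 1.** Lemma 3 applies at $t=0$ by (5). It applies at every $t\ge1$ because $z_t\in\mathcal K$ and $\theta_t=\theta^*(z_t)$.

For $t\ge1$, taking $z=z_t$ in (8) shows that $g(z_t)\le g(z_{t+1})$. Now take $z=\tilde z$, use $g(\tilde z)\le f(\theta_t,\tilde z)$, and sum:

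$$
2\alpha T\big[g(\tilde z)-g(z_T)\big]\le2\alpha\sum_{t=0}^{T-1}\big[f(\theta_t,\tilde z)-g(z_{t+1})\big]\le\|\tilde z-z_0\|^2=D .
$$

This is (6), and the iteration counts follow by substituting $\alpha$.

If $\theta_0=0$, then $z_1=\Pi(z_0)$, and (7) gives $\|\tilde z-z_1\|^2\le\|\tilde z-z_0\|^2=D$. Summing over $t=1,\dots,T$ instead proves the bound for $z_{T+1}$. ∎

**Proof of Corollary 2.** **(a)** Fix $z\in\mathcal K$. By the convexity of $f(\cdot,z)$, the monotonicity just proved, and (8),

$$
f(\bar\theta_T,z)-g(z_T)\le\frac1T\sum_{t=0}^{T-1}\big[f(\theta_t,z)-g(z_{t+1})\big]\le\frac{R^2}{2\alpha T}.
$$

Maximizing over $z$ proves (a).

Letting $T\to\infty$ shows that the value of (1) is at most that of (2). The reverse inequality holds because $g\le f$. This equality of values needs no assumption on $C_0$, since the same argument can be started at any point of $\mathcal K$ with $\tau=\max_{\mathcal K}\|b\|/\lambda$.

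**(b)** The equality of values gives $f(\tilde\theta,z_T)\le g(\tilde z)$. The residual of $\tilde\theta$ at $z_T$ is $(C_T+\lambda I)(\tilde\theta-\theta_T)$. Hence, by the identity in (4) and by (6),

$$
\lambda\|\tilde\theta-\theta_T\|^2\le(\tilde\theta-\theta_T)^T(C_T+\lambda I)(\tilde\theta-\theta_T)=f(\tilde\theta,z_T)-g(z_T)\le g(\tilde z)-g(z_T)\le\frac{D}{2\alpha T}.
$$

Dividing by $\lambda$ proves (b). ∎
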